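\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{bm}
\usepackage{url}

\begin{document}
\title{Dirichlet Convolution in a Linear Number of Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that the Dirichlet convolution of two arbitrary sequences of length $N$, over any commutative ring, can be computed with $O(N)$ additions, subtractions and multiplications. This order is optimal. The same upper bound holds for the Dirichlet inverse, given the inverse of the first coefficient. The standard algorithms need $\Theta(N\log N)$ operations.

The proof uses the largest prime factor of an index to turn one convolution into large batches of shorter convolutions with a common factor. Each batch is then expressed through sparse matrices. We show that a sparse matrix whose entries are concentrated in sufficiently few columns can be applied to a sufficiently large batch at constant cost per output, even though the number of entries in a row is unbounded.

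In particular, over a fixed finite field, encryption, decryption and key inversion in the Dirichlet cipher of Sowa et al.\ take linear time and have Boolean circuits of linear size. The result is asymptotic: it gives no speedup at practical lengths, and it has no bearing on the security of the cipher.
\end{abstract}

\section{Introduction}

The product of two truncated Dirichlet series,
\begin{equation}\label{conv}
(a*b)(n)=\sum_{de=n}a(d)\,b(e),\qquad 1\le n\le N,
\end{equation}
has $2N$ inputs and $N$ outputs, but its definition contains about $N\log N$ terms. Sowa, Hassani Sangani, Bui, Harris and Norton \cite{Sowa} propose this product as an encryption map. They single out fast evaluation of the group operations as part of the central design problem, and they multiply and invert in $O(N\log N)$ operations by visiting every term once. The one-time pad, which is their point of comparison, needs $N$ operations. It is natural to ask how much of this difference is an unavoidable price for mixing the coordinates.

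We show that the price is at most a constant factor. Over every commutative ring, \eqref{conv} can be evaluated with $O(N)$ ring operations by a deterministic algorithm that also spends only $O(N)$ word operations on indexing. This is Theorem~\ref{Main}. Inversion follows in Corollary~\ref{Inverse}, as do logarithms and exponentials over rings containing $\mathbb Q$.

Some savings over $N\log N$ were known. When one factor is multiplicative, its Euler factors can be applied in turn, as in the sieve of Eratosthenes, at cost $O(N\log\log N)$. For two general factors one can adapt the graded M\"obius inversion introduced for subset convolution by Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK}. We recall that a bound of $O(N(\log\log N)^2)$ along these lines has circulated in competitive-programming notes, though we have no archival reference for it. We use graded inversion too. It replaces the sum over the divisors of $n$ by much shorter sums, organized by the prime factors of $n$. The average length of these sums still tends to infinity, so a linear bound requires that they not be evaluated term by term.

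The first part of the proof provides a way to avoid this when one matrix is applied to many vectors. Savings from batching have a long history in rectangular matrix multiplication \cite{BrockettDobkin,Schonhage}, and a different kind appeared recently in OpenAI's Fourier transform below $N\log N$ \cite{OpenAI}. The closest result known to us is \cite[Lemma~15.2]{DepthSize}, which builds on work of Alman. It applies a rational matrix with at most $m$ nonzero entries in each row and column to a large batch, with $(\log 2m)^{O(1)}$ work per entry. From this line of work we take the idea of cancellation among permuted members of a batch. Our decoding step, in which known interference is subtracted from a common sum, is the basic step of index coding \cite{BirkKol}. What we need, and prove in Corollary~\ref{Sparse}, is a cost \emph{independent} of $m$, for variable entries over any ring. The hypothesis is that the matrix splits into layers with at most one entry per row, and that the numbers of columns used by successive layers decrease fast enough.

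The second part of the proof shows that the integers supply both the batch and the required decrease. Almost every index has a very large prime factor $q$. Varying $q$ produces many convolutions with a common factor, so that a single product \eqref{conv} already contains a large amount of key reuse. Moreover, the $i$th smallest prime factor of a typical integer is doubly exponential in $i$. The quotients by this factor therefore range over a very small set, and these quotients index the columns.

Section~\ref{Section_algebra} fixes the cost model and gives two elementary reductions. Sections~\ref{Section_lines} and~\ref{Section_sparse} develop the batch algorithm and involve no number theory. Section~\ref{Section_graded} applies it to divisor sums, and Section~\ref{Section_main} assembles the algorithms for multiplication and inversion. Section~\ref{Section_practical} discusses the consequences for the cipher and the limits of the result.

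\section{The Finite Dirichlet Algebra over a Commutative Ring}
\label{Section_algebra}

Let $R$ be a commutative ring with $1\ne0$. We write $\mathcal L_N(R)$ for the set of sequences $a(1),\ldots,a(N)$ in $R$, with coordinatewise addition and the product \eqref{conv}. Its identity is $\bm e_1=[1,0,\ldots,0]$.

We denote by $\tau(n)$ the number of divisors of $n$, by $\omega(n)$ the number of distinct prime factors, and by $P(n)$ the largest prime factor, with $P(1)=1$. The M\"obius function is $\mu$. The letters $p,q,q'$ denote primes. We use the standard estimates (see \cite{Apostol})
\begin{equation}\label{primes}
\pi(2y)-\pi(y)\asymp\frac{y}{\log y},\qquad
\sum_{p\le y}\frac1p=\log\log y+O(1)\qquad(y\ge2),
\end{equation}
and their consequence $\sum_p 1/(p\log p)<\infty$. Implied constants are absolute unless a subscript indicates otherwise.

\subsection{The Cost Model}

An \emph{operation} is an addition, subtraction or multiplication in $R$. The constants $0$ and $1$ are available. Our algorithms are straight-line programs that do not depend on $R$. Copying or reindexing values requires no ring operation. The work of computing indices is accounted for separately in the proof of Theorem~\ref{Main}.

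The programs in Sections~\ref{Section_lines} and~\ref{Section_sparse} apply a matrix to data. They first compute certain scalars from the entries of the matrix, and this work is included in their cost. Afterwards they only add data, subtract data, or multiply data by those scalars. We use the \emph{transposition principle} \cite[Chap.~13]{BCS} in the following form: if such a program applies a $u\times v$ matrix with $s$ operations, then reversing its edges gives a program that applies the transposed matrix with $O(s+u+v)$ operations.

\subsection{Two Reductions}

\begin{lemma}[Reduction to Squarefree Indices]\label{Squarefree}
Suppose that, for every $N$, the values $(a*b)(n)$ at all squarefree $n\le N$ can be computed with $O(N)$ operations. Then multiplication in $\mathcal L_N(R)$ takes $O(N)$ operations.
\end{lemma}

\begin{proof}
Call $u$ powerful if $p^2\mid u$ whenever $p\mid u$. Every $n$ is uniquely a product $uw$ of a powerful number $u$ and a squarefree number $w$ coprime to it, and
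\[
(a*b)(uw)=\sum_{u_1u_2=u}\ \sum_{de=w}a(u_1d)\,b(u_2e).
\]
For fixed $u_1,u_2$, the inner sums are values at squarefree indices of a convolution of length $\lfloor N/u\rfloor$. The total cost is therefore at most a constant times
\[
N\sum_{u\text{ powerful}}\frac{\tau(u)}u
=N\prod_p\Bigl(1+\sum_{k\ge2}\frac{k+1}{p^k}\Bigr),
\]
and the product converges.
\qed
\end{proof}

The next identity is a rearrangement of the one in \cite{BHKK}. For squarefree $n$ and $j,k\ge0$, put
\begin{equation}\label{graded}
b_j(n)=\sum_{\substack{e\mid n\\ \omega(e)=j}}b(e),
\qquad
h_k(n)=\sum_{e\mid n}b_{\omega(e)+k}(n)\,a(n/e).
\end{equation}

\begin{lemma}[Graded Inversion]\label{Graded_Inversion}
For every squarefree $n$,
\begin{equation}\label{graded_inv}
(a*b)(n)=\sum_{g\mid n}(-1)^{\omega(g)}\,h_{\omega(g)}(n/g).
\end{equation}
\end{lemma}

\begin{proof}
By definition, $h_k(n)$ is the sum of $a(d)b(e)$ over all pairs of divisors $d,e$ of $n$ with $\omega(d)+\omega(e)=\omega(n)+k$. Hence the right side of \eqref{graded_inv} equals
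\[
\sum_{\substack{d\mid n,\ e\mid n\\ \omega(d)+\omega(e)=\omega(n)}}a(d)\,b(e)
\sum_{g\,\mid\, n/\operatorname{lcm}(d,e)}\mu(g).
\]
The inner sum is $1$ if $\operatorname{lcm}(d,e)=n$ and $0$ otherwise. In the first case, the condition on $\omega$ is equivalent to $de=n$.
\qed
\end{proof}

In both $h_k(n)$ and \eqref{graded_inv}, the coefficient attached to a divisor depends only on $n$ and on the number of prime factors of that divisor. Section~\ref{Section_graded} treats all sums of this form.

\section{Simultaneous Line Sums}
\label{Section_lines}

An \emph{array} is a function $X:E\to R$ on a product $E=E_1\times\cdots\times E_s$ of finite sets, called its \emph{axes}. Let $M_jX$ be the array obtained by summing over axis $j$. Direct computation of all the $M_jX$ takes about $s|E|$ additions. We now remove the factor $s$ when the axes are long enough.

For $j\ge1$, let $\delta(j)=\lfloor\log_2j\rfloor$. Define
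\[
\ell_0=2,\qquad \ell_k=\ell_{k-1}^{\,4^k-1}\quad(k\ge1).
\]
These numbers are powers of two, and
\begin{equation}\label{ell}
3^k\le\log_2\ell_k\le2^{k(k+1)}.
\end{equation}

We write $X\simeq X'$ when two arrays agree after a reindexing that does not depend on the data. An \emph{aligned interval} is a set of integers $\{u4^k,\ldots,(u+1)4^k-1\}$. Given $4^h$ arrays $Y_0,\ldots,Y_{4^h-1}$ on $E$, the sums
\begin{equation}\label{aligned}
Z_I=\sum_{S\in I}Y_S,\qquad I\subseteq\{0,\ldots,4^h-1\}\text{ aligned},
\end{equation}
cost fewer than $4^h|E|$ additions altogether. Indeed, each $Z_I$ with $|I|>1$ is the sum of four arrays from the preceding level.

\subsection{Unweighted Sums}

\begin{example}
Let $X_0,X_1,X_2$ be arrays on $G^3$ whose sums over the first coordinate are known. Form
\[
Z(\xi_0,\xi_1,\xi_2)=X_0(\xi_0,\xi_1,\xi_2)+X_1(\xi_1,\xi_2,\xi_0)+X_2(\xi_2,\xi_0,\xi_1),
\]
and sum over $\xi_1$ and $\xi_2$. The contributions of $X_1$ and $X_2$ include a summation over their first coordinate, so they can be found from the known, smaller arrays. What remains is the sum of $X_0$ over its last two coordinates. By symmetry, the same $Z$ serves $X_1$ and $X_2$.
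\end{example}

Rotations of disjoint groups of coordinates can be performed together. A bounded number of sums like $Z$ can therefore pass information along all the edges of a binary tree.

\begin{proposition}[Simultaneous Line Sums]\label{Lines}
Let $E=E_1\times\cdots\times E_s$ with $|E_j|=\ell_{\delta(j)}$. Given $B\ge2^s$ arrays $X_S$ on $E$, all the arrays $M_jX_S$ can be computed with $O(B|E|)$ additions and subtractions.
\end{proposition}

\begin{proof}
Since $4^{\delta(s)}\le s^2\le2B$, we can append zero arrays and divide the batch into groups of $4^{\delta(s)}$, at most tripling its size. It suffices to prove the bound for one group. Thus let $B=4^{\delta(s)}$ and $0\le S<B$.

\paragraph{Step 1. The tree of axes.}
Join each axis $j\ge2$ to its parent $j'=\lfloor j/2\rfloor$. For this edge put $k=\delta(j)$ and $r=4^k$. Since $\ell_k=\ell_{k-1}^{r-1}$, we may identify $E_j$ with $E_{j'}^{\,r-1}$. The two axes then form $r$ \emph{slots}, each of size $\ell_{k-1}$. Slot $0$ is axis $j'$, and slots $1,\ldots,r-1$ make up axis $j$.

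Give the edge the colour $(k\bmod2,\ j\bmod2)$. Two edges of the same colour have no axis in common.

\paragraph{Step 2. The common sums.}
For each of the four colours $\chi$, obtain $Y^\chi_S$ from $X_S$ as follows. In every edge of colour $\chi$, move the coordinate in slot $i$ to slot $i+S$, reduced modulo the number of slots of that edge. Compute the sums $Z^\chi_I$ of these arrays as in \eqref{aligned}. Also compute every $M_1X_S$ directly. This step costs at most $5B|E|$.

\paragraph{Step 3. Passing from an axis to its child.}
We treat $j=2,\ldots,s$ in order, so that every $M_{j'}X_S$ is known when $j$ is reached. Let $\chi$ be the colour of the edge $\{j',j\}$. Let $\Sigma_i$ denote summation over all slots of this edge except slot $i\bmod r$. In particular, $\Sigma_0=M_j$.

Fix $0\le T<B$, and let $I$ be the aligned interval of length $r$ containing $T$. Then
\begin{equation}\label{decode1}
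\Sigma_TY^\chi_T=\Sigma_TZ^\chi_I-\sum_{S\in I\setminus\{T\}}\Sigma_TY^\chi_S,
\qquad
\Sigma_TY^\chi_S\simeq\Sigma_{T-S}X_S .
\end{equation}
The second relation holds because the rotations in the other edges only permute coordinates that are not summed. For $S=T$ it shows that the left side of the first relation is a reindexing of $M_jX_T$. For $S\in I\setminus\{T\}$ we have $T-S\not\equiv0\pmod r$, so $\Sigma_{T-S}$ includes the summation over slot $0$. Hence $\Sigma_{T-S}X_S$ is obtained from $M_{j'}X_S$ with at most $|E|/\ell_{k-1}$ additions.

To find $\Sigma_TZ^\chi_I$, first sum $Z^\chi_I$ over slot $0$ and, separately, over slot $1$. This costs at most $2|E|$ and is done once for each of the $B/r$ intervals. Every $\Sigma_T$ includes at least one of these two summations, so it can be completed with at most $|E|/\ell_{k-1}$ further additions.

\paragraph{Step 4. The cost.}
Including the subtractions in \eqref{decode1}, the edge costs at most
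\[
\frac{2B|E|}{r}+\frac{2rB|E|}{\ell_{k-1}}.
\]
At most $2^k$ edges have a given value of $k$. All edges together therefore cost at most
\[
2B|E|\sum_{k\ge1}\Bigl(2^{-k}+\frac{8^k}{\ell_{k-1}}\Bigr),
\]
and the series converges by \eqref{ell}.
\qed
\end{proof}

\subsection{Weighted Sums}

\begin{definition}
Let $w$ be a power of two. A \emph{cell operator of width $w$} on a finite set $\mathcal V$ is given by a partition of $\mathcal V$ into at least two cells, each of size $w$, and by a weight function $\beta:\mathcal V\to R$. It maps $x\in R^{\mathcal V}$ to the vector with one entry
\[
\sum_{\xi\in C}\beta(\xi)\,x(\xi)
\]
for each cell $C$.
\end{definition}

If $W$ is a cell operator on an axis $v$ of an array $X$, then $W[v]X$ denotes the result of applying $W$ along that axis, for every value of the other coordinates. The next proof multiplies by a sum of weights and then removes the unwanted terms, a familiar device in fast matrix multiplication (compare \cite{Schonhage}).

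\begin{proposition}[One Operator on Each Axis]\label{Weighted}
Let $X$ be an array on $E$, and let $s$ distinct axes of $E$ be numbered $1,\ldots,s$. For each $j\le s$, let $W_j$ be a cell operator on axis $j$, of width at least $\ell_{\delta(j)}$. Then all the arrays $W_j[j]X$ can be computed with $O(|E|)$ operations.
\end{proposition}

\begin{proof}
Divide the cells of $W_j$ into subcells of size $\ell_{\delta(j)}$. Let $M'_j$ denote unweighted summation over each subcell of axis $j$. A choice of one subcell on each numbered axis, together with a value for each remaining coordinate, defines a box of the shape considered in Proposition~\ref{Lines}. These boxes partition $E$, and there are at least $2^s$ of them. Hence all the $M'_j$ can be applied to an array on $E$ at total cost $O(|E|)$.

Let $\beta_j$ be the weight function of $W_j$, and put
\[
\Delta(\xi)=\beta_1(\xi_1)+\cdots+\beta_s(\xi_s).
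\]
Adding one axis at a time, we tabulate $\Delta$ with at most $2|E|$ additions. Apply all the $M'_j$ to $X$ and to the entrywise product $\Delta X$. The function $\Delta-\beta_j$ does not depend on $\xi_j$, so
\[
M'_j(\beta_jX)=M'_j(\Delta X)-(\Delta-\beta_j)\,M'_jX .
\]
Evaluating this formula and merging the subcells gives $W_j[j]X$ at cost $O(|E|/\ell_{\delta(j)})$. Finally, $\sum_j1/\ell_{\delta(j)}\le\sum_k2^k/\ell_k<\infty$.
\qed
\end{proof}

\section{Sparse Matrices Applied to a Batch}
\label{Section_sparse}

Proposition~\ref{Weighted} applies different operators along different axes. A sparse matrix requires many operators along the \emph{same} axis. We use the batch to create auxiliary axes, apply one operator along each of them, and carry the results back to the original axis.

For $\rho,m\ge1$, define
\[
F(\rho)=\ell_{2k^2+k+1}\quad\text{with }k=\delta(\rho),
\qquad
\Lambda(m)=2^{2h^2+h}\quad\text{with }h=\delta(m).
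\]
Both functions are nondecreasing, and their values are powers of two. By \eqref{ell},
\begin{equation}\label{growth}
\log\log F(\rho)=O\bigl((\log2\rho)^4\bigr),
\qquad
\log\Lambda(m)=O\bigl((\log2m)^2\bigr).
\end{equation}

\subsection{Many Operators on One Axis}

\begin{theorem}[Many Operators on One Axis]\label{Shared}
Let $W_1,\ldots,W_m$ be cell operators on a set $\mathcal V$ of size $V$, where $W_\rho$ has width $F(\rho)$. There is a positive integer $B_0\le V^{\Lambda(m)}$ such that, for any $B_0$ vectors $x\in R^{\mathcal V}$, all the vectors $W_\rho x$ can be computed with $O(B_0V)$ operations in total.
\end{theorem}

\begin{proof}
Put $h=\delta(m)$ and $r=4^h$.

\paragraph{Step 1. Axes and tasks.}
Take one axis, a copy of $\mathcal V$, for every word
\[
v=(c_1,i_1)\cdots(c_u,i_u),\qquad 0\le u\le h,\quad c_\nu\in\{0,1\},\quad1\le i_\nu<r.
\]
There are at most $(2r)^h=\Lambda(m)$ such words. Let $E$ be the product of these axes. Arrange $B_0=r|E|/V$ input vectors into $r$ arrays $X_0,\ldots,X_{r-1}$ on $E$, with each vector running along the axis of the empty word $\varnothing$. Since $r\le F(m)\le V$, we have $B_0\le V^{\Lambda(m)}$. We must compute $W_\rho[\varnothing]X_S$ for all $\rho$ and $S$.

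Let $\rho\le m$ have binary expansion $1c_1\ldots c_k$, so that $k=\delta(\rho)$. A \emph{task} for $\rho$ is a pair $(v,\rho)$ with
\[
v=(c_1,i_1)\cdots(c_u,i_u),\qquad0\le u\le k,\quad1\le i_\nu<4^k .
\]
Solving it means computing $W_\rho[v]X_S$ for every $S$. The task is \emph{terminal} if $u=k$. There are at most $4^{k^2}$ tasks for $\rho$, of which at most $4^{k(k-1)}$ are not terminal. We shall solve all tasks, including $(\varnothing,\rho)$.

\paragraph{Step 2. The terminal tasks.}
In a terminal task the word $v$ determines $\rho$, so distinct terminal tasks use distinct axes. List them in order of increasing $\rho$. A task for $\rho$ then has a position
\[
j\le\rho\,4^{k^2}<2^{2k^2+k+1},
\]
and thus $\ell_{\delta(j)}\le F(\rho)$. Proposition~\ref{Weighted}, applied to each $X_S$, solves all terminal tasks with $O(r|E|)$ operations.

\paragraph{Step 3. The common sums.}
For a word $v$ of length $u<h$ and a bit $c$, the \emph{star} $(v,c)$ consists of the $r$ axes
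\[
v_0=v,\qquad v_i=v\,(c,i)\quad(1\le i<r),
\]
where $v\,(c,i)$ is $v$ with one letter appended. Give the star the colour $(u\bmod2,\ c)$. Distinct stars of one colour are disjoint: their centres differ, their noncentral axes differ, and a centre cannot equal a noncentral axis because the lengths have opposite parity.

For each colour $\chi$, obtain $Y^\chi_S$ from $X_S$ by moving the coordinate on axis $v_i$ to axis $v_{i\oplus S}$ in every star of colour $\chi$. Here $\oplus$ is bitwise addition modulo two. Compute the sums $Z^\chi_I$ as in \eqref{aligned}, at total cost at most $4r|E|$.

To a nonterminal task $(v,\rho)$, with $v$ of length $u$, assign the star $(v,c_{u+1})$, where $c_{u+1}$ is the next binary digit of $\rho$. Now fix $\rho$, a colour $\chi$, and an aligned interval $I$ of length $4^k$, where $k=\delta(\rho)$. Compute
\begin{equation}\label{central}
W_\rho[v_T]Z^\chi_I
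\end{equation}
for all $T\in I$ and all nonterminal tasks $(v,\rho)$ whose star has colour $\chi$. The axes $v_T$ involved are distinct, and there are at most $4^k\cdot4^{k(k-1)}=2^{2k^2}$ of them. Since $F(\rho)\ge\ell_{2k^2}$, one application of Proposition~\ref{Weighted} gives all these arrays at cost $O(|E|)$. Summing over $\rho$, $\chi$ and $I$, the cost is
\[
O\Bigl(|E|\sum_{\rho\le m}\frac r{4^{\delta(\rho)}}\Bigr)=O(r|E|).
\]

\paragraph{Step 4. The remaining tasks.}
For each $\rho$, solve the nonterminal tasks in order of decreasing word length. Let $(v,\rho)$ be such a task, with star $v_0,\ldots,v_{r-1}$ of colour $\chi$. Fix $0\le T<r$, and let $I$ be the aligned interval of length $4^k$ containing $T$. Then
\begin{equation}\label{decode2}
W_\rho[v_T]Y^\chi_T=W_\rho[v_T]Z^\chi_I-\sum_{S\in I\setminus\{T\}}W_\rho[v_T]Y^\chi_S ,
\end{equation}
and the construction of $Y^\chi_S$ gives
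\[
W_\rho[v_T]Y^\chi_S\simeq W_\rho[v_{S\oplus T}]X_S .
\]
The left side of \eqref{decode2} is therefore a reindexing of the desired array $W_\rho[v]X_T$. The first term on the right was computed in \eqref{central}. For $S\in I\setminus\{T\}$ we have $1\le S\oplus T<4^k$, because $I$ is aligned. Hence $(v_{S\oplus T},\rho)$ is a task with a longer word, and it has already been solved.

Only the subtractions remain. Each array in \eqref{decode2} has $|E|/F(\rho)$ entries, so over all $T$ and all tasks they cost at most
\[
r|E|\sum_{k\ge0}\frac{2^k\cdot4^{k^2}\cdot4^k}{\ell_{2k^2+k+1}}=O(r|E|),
\]
by \eqref{ell}. Since $r|E|=B_0V$, the theorem follows.
\qed
\end{proof}

\subsection{The Transposed Form}

A \emph{layer} is a matrix in which each row has at most one prescribed position where a nonzero entry may occur. The program below depends on these positions. The entries themselves are inputs.

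\begin{corollary}[Batched Sparse Multiplication]\label{Sparse}
Let $A_1,\ldots,A_m$ be layers with $V\ge1$ rows, where $A_\rho$ has $U_\rho\ge0$ columns. Put
\[
D=V+\sum_{\rho=1}^mF(\rho)\,U_\rho .
\]
If $B\ge(3D)^{\Lambda(m)}$, then the map
\[
(y_1,\ldots,y_m)\longmapsto A_1y_1+\cdots+A_my_m
\]
can be evaluated on $B$ tuples of vectors with $O(BD)$ operations. The computation consists of repeated runs of one program of size $O\bigl((3D)^{\Lambda(m)+1}\bigr)$.
\end{corollary}

\begin{proof}
If every $U_\rho$ is zero, there is nothing to compute. Otherwise, discard any final layers without columns, so that $U_m\ge1$ and $F(m)\le D$. Choose a multiple $V'$ of $F(m)$ with $2D\le V'\le3D$, and enlarge the set of row indices to size $V'$ by adding dummy indices.

Fix $\rho$. Group the row indices by the column of their prescribed position in $A_\rho$, and use the entries of $A_\rho$ as weights. Add dummy indices of weight zero to each group until its size is a multiple of $F(\rho)$. This uses at most $F(\rho)U_\rho\le V'-V$ dummy indices. The indices left over also receive weight zero. Their number is a multiple of $F(\rho)$, since $F(\rho)$ divides $V'$. Cutting the groups and the leftover set into cells gives a cell operator $W_\rho$ of width $F(\rho)$.

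For a vector $x\in R^V$, extended by zeros, $A_\rho^{\mathsf T}x$ is obtained from $W_\rho x$ with at most $V'/F(\rho)$ additions. We have $\sum_\rho1/F(\rho)<\infty$. Theorem~\ref{Shared} therefore evaluates
\[
x\longmapsto(A_1^{\mathsf T}x,\ldots,A_m^{\mathsf T}x)
\]
on $B_0\le(3D)^{\Lambda(m)}$ vectors with $O(B_0D)$ operations. Transpose this program and run it $\lceil B/B_0\rceil\le2B/B_0$ times.
\qed
\end{proof}

\begin{remark}
When $\sum_\rho F(\rho)U_\rho=O(V)$, the cost per output is bounded, although each output may have $m$ terms. The rate of growth in \eqref{growth} matters in the next section, where $F(i^2)$ must be small compared with the typical size of the $i$th prime factor of an integer.
\end{remark}

\section{Graded Divisor Sums}
\label{Section_graded}

Throughout this section, $N$ exceeds a sufficiently large absolute constant. Put
\[
t=\lceil5\log\log N\rceil,\qquad K=t^3\,2^t\,F(t^2),
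\]
and let $Q_0$ be the least power of two with $Q_0\ge\exp(\sqrt{\log N})$. The letter $Q$ ranges over the powers of two with $Q\ge Q_0$. Let $\mathcal P_Q$ be the set of primes in $(Q,2Q]$. For real $x>0$, define
\[
\mathcal N(Q,x)=\{n\le x/Q:\ n\text{ squarefree},\ \omega(n)\le t,\ P(n)\le2Q\}.
\]
The primes in $\mathcal P_Q$ will index a batch, and $\mathcal N(Q,x)$ will index the rows. Note that
\begin{equation}\label{divide}
n\in\mathcal N(Q,x),\quad d\mid n
\qquad\Longrightarrow\qquad
n/d\in\mathcal N(Q,x/d).
\end{equation}

\subsection{The Total Size of the Batches}

\begin{lemma}\label{Count}
For every $x>0$,
\[
\sum_Q|\mathcal P_Q|\,|\mathcal N(Q,x)|=O(x).
\]
\end{lemma}

\begin{proof}
The sum counts certain pairs $(q,n)$ with $qn\le2x$ and $P(n)<2q$. A pair with $P(n)\le q$ is determined by the product $qn$, so there are at most $2x$ such pairs. In every other pair, $n$ has a prime factor $q'$ with $q<q'<2q$. By \eqref{primes}, the number of these pairs is at most
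\[
2x\sum_q\frac1q\sum_{q<q'<2q}\frac1{q'}
=O\Bigl(x\sum_q\frac1{q\log q}\Bigr),
\]
which is $O(x)$.
\qed
\end{proof}

\subsection{Evaluation at Linear Cost}

\begin{proposition}[Graded Divisor Sums]\label{Graded_Sums}
Let $0<x\le N$. Suppose that, for all $Q$ and $0\le j\le t$, we are given
\begin{enumerate}
\item coefficients $\beta_j(n)\in R$ for $n\in\mathcal N(Q,x)$;
\item data $f_{q,j}(g)\in R$ for $q\in\mathcal P_Q$ and $g\in\mathcal N(Q,x/2^j)$.
\end{enumerate}
Then the sums
\[
\Phi_q(n)=\sum_{e\mid n}\beta_{\omega(e)}(n)\,f_{q,\omega(e)}(n/e),
\qquad q\in\mathcal P_Q,\quad n\in\mathcal N(Q,x),
\]
can be computed for all $Q$ with $O(x)$ operations in total.
\end{proposition}

\begin{proof}
The sums are well defined by \eqref{divide}, since $e\ge2^{\omega(e)}$.

\paragraph{Step 1. Grouping the divisors.}
Let $p_1<p_2<\cdots$ be the prime factors of $n$. Group the divisors $e>1$ according to their largest prime factor $p_i$ and to $j=\omega(e)$. This gives
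\begin{equation}\label{layers}
\Phi_q(n)=\beta_0(n)f_{q,0}(n)
+\sum_{i=1}^{\omega(n)}\sum_{j=1}^i\beta_j(n)\,\varphi_{q,i,j}(n/p_i).
\end{equation}
Here $\varphi_{q,i,j}(g)$ is the sum of $f_{q,j}(g/e')$ over all products $e'$ of $j-1$ distinct primes chosen from the $i-1$ smallest prime factors of $g$. In particular, it depends on $n$ only through $g=n/p_i$. For fixed $q,i,g$, these values can be computed for all $j$ with $O(2^i)$ additions.

The first term of \eqref{layers} costs $O(x)$ in total, by Lemma~\ref{Count}.

\paragraph{Step 2. Unusually small prime factors.}
Put
\[
z_i=\exp\exp(i/10).
\]
Whenever $p_i\le z_i$, evaluate the inner sum of \eqref{layers} directly and add it to the result, at cost $O(2^i)$. In this case $d=p_1\cdots p_i$ is a product of $i$ distinct primes not exceeding $z_i$, and $n/d\in\mathcal N(Q,x/d)$. By Lemma~\ref{Count}, the number of pairs $(q,n)$ concerned is at most a constant times
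\[
x\sum_d\frac1d
\le\frac x{i!}\Bigl(\sum_{p\le z_i}\frac1p\Bigr)^{i}
\le\frac x{i!}\Bigl(\frac i{10}+O(1)\Bigr)^{i}
=O\bigl(x\,(3/10)^i\bigr).
\]
The last step uses $i!\ge(i/3)^i$. After multiplication by $2^i$, the sum over $i$ is $O(x)$.

From now on we consider only the terms with $p_i>z_i$.

\paragraph{Step 3. Splitting the rows into small classes.}
Divide the primes greater than $K$ into blocks $\Pi_1,\Pi_2,\ldots$ of $K$ consecutive primes. Put two elements of $\mathcal N(Q,x)$ in the same \emph{class} if they have equally many prime factors in each block.

Suppose that the members of a class $\mathcal C$ have $u$ prime factors greater than $K$. There are at most $K^u$ choices for these factors and at most $(\pi(K)+1)^{t-u}\le K^{t-u}$ choices for the others. Thus $|\mathcal C|\le K^t$.

For $1\le i\le t$, let
\[
\mathcal U_i(\mathcal C)=\{n/p_i:\ n\in\mathcal C,\ \omega(n)\ge i,\ p_i>z_i\}.
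\]
For $1\le j\le i$, define a layer with rows indexed by $\mathcal C$ and columns indexed by $\mathcal U_i(\mathcal C)$. Its row $n$ has the entry $\beta_j(n)$ in column $n/p_i$ if $\omega(n)\ge i$ and $p_i>z_i$, and is empty otherwise. Give this layer the number
\[
\rho=\binom i2+j\le i^2 .
\]
The remaining terms of \eqref{layers}, for $n\in\mathcal C$, are obtained by applying these layers to the vectors $\varphi_{q,i,j}$ and adding the results. The layers are the same for every $q\in\mathcal P_Q$.

The parameter $D$ of Corollary~\ref{Sparse} satisfies
\[
D\le|\mathcal C|+\sum_{i\le t}i\,F(i^2)\,|\mathcal U_i(\mathcal C)|\le K^{t+1}.
\]
By \eqref{growth} and $(\log t)^4=o(\log\log N)$,
\begin{equation}\label{batch}
(3D)^{\Lambda(t^2)+1}
\le\exp\exp\bigl(O((\log t)^4)\bigr)
=\exp\bigl((\log N)^{o(1)}\bigr).
\end{equation}
On the other hand, \eqref{primes} gives $|\mathcal P_Q|\ge\exp(\frac12\sqrt{\log N})$. The batch is therefore large enough for the corollary. Including the preparation of the vectors $\varphi_{q,i,j}$, the class $\mathcal C$ costs
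\begin{equation}\label{class_cost}
O\Bigl(|\mathcal P_Q|\Bigl(|\mathcal C|+\sum_{i\le t}\bigl(iF(i^2)+2^i\bigr)\,|\mathcal U_i(\mathcal C)|\Bigr)\Bigr).
\end{equation}

\paragraph{Step 4. Counting the columns.}
Fix $Q$ and $i$. We count the pairs $(\mathcal C,g)$ with $g=n/p_i\in\mathcal U_i(\mathcal C)$.

If $p_i\le K$, then $g$ and $n$ have the same prime factors above $K$. Hence $g$ determines $\mathcal C$, and $g\in\mathcal N(Q,x/z_i)$ by \eqref{divide}. If instead $p_i\in\Pi_\nu$, then $g$ and $\nu$ determine $\mathcal C$, and $g\in\mathcal N(Q,x/y_\nu)$, where $y_\nu=\min\Pi_\nu\le N$.

We have $y_1>K$ and $1/y_{\nu+1}\le K^{-1}\sum_{p\in\Pi_\nu}1/p$. Therefore
\[
\sum_{y_\nu\le N}\frac1{y_\nu}\le\frac1K\Bigl(1+\sum_{p\le N}\frac1p\Bigr)=O\Bigl(\frac tK\Bigr).
\]
Lemma~\ref{Count} now yields
\[
\sum_Q|\mathcal P_Q|\sum_{\mathcal C}|\mathcal U_i(\mathcal C)|
=O\Bigl(\frac x{z_i}+\frac{xt}K\Bigr).
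\]
Consequently, the sum of \eqref{class_cost} over all $Q$ and $\mathcal C$ is at most a constant times
\[
x+x\sum_{i\ge1}\frac{iF(i^2)+2^i}{z_i}
+\frac{x\,t^2\bigl(tF(t^2)+2^t\bigr)}K .
\]
The series converges, because $\log\log F(i^2)=O((\log2i)^4)$ whereas $\log\log z_i=i/10$. The last term is at most $2x$ by the choice of $K$.
\qed
\end{proof}

\section{Optimal Algorithms for Dirichlet Convolution}
\label{Section_main}

For statements about running time, we use a random-access machine with arithmetic on words of $O(\log N)$ bits and with separate registers for ring elements. Moving a ring element counts as one word operation.

\subsection{Multiplication}

\begin{theorem}[Linear Complexity of Dirichlet Convolution]\label{Main}
For every $N\ge1$ there is a straight-line program of $O(N)$ additions, subtractions and multiplications that computes the product in $\mathcal L_N(R)$ for every commutative ring $R$. A deterministic algorithm, given $N$ and the two factors, carries out this computation with $O(N)$ ring operations and $O(N)$ word operations. Every straight-line program for the product over a nonzero ring has at least $N$ operations.
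\end{theorem}

\begin{proof}
The $N$ outputs are distinct functions, and none is an input or a constant. This proves the lower bound. For the upper bound, Lemma~\ref{Squarefree} allows us to consider only squarefree indices. We may assume that $N$ is large, since bounded $N$ can be handled by \eqref{conv}. We keep the notation of Section~\ref{Section_graded}.

\paragraph{Step 1. Exceptional indices.}
Evaluate \eqref{conv} directly at the squarefree $n\le N$ with $\omega(n)>t$ or $P(n)\le Q_0$. Each such index costs $O(2^{\omega(n)})$.

For squarefree $n$, the number of ordered factorizations into four factors is $4^{\omega(n)}$. The total number of such factorizations of integers up to $N$ is at most $N(1+\log N)^3$. Hence the sum of $2^{\omega(n)}$ over indices of the first kind is at most
\[
2^{-t}N(1+\log N)^3=o(N),
\]
because $5\log2>3$.

For indices of the second kind, put $\sigma=1/\log Q_0$ and insert the factor $(N/n)^{1-\sigma}\ge1$. Since $p^\sigma\le3$ for $p\le Q_0$, the sum of $2^{\omega(n)}$ is at most
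\[
N^{1-\sigma}\prod_{p\le Q_0}\Bigl(1+\frac6p\Bigr)
=N\exp\bigl(-(1+o(1))\sqrt{\log N}\bigr)=o(N).
\]

\paragraph{Step 2. Removing the largest prime factor.}
Every remaining squarefree index has the form $qn$, where $q>Q_0$ is its largest prime factor. Then $q\in\mathcal P_Q$ and $n\in\mathcal N(Q,N)$ for some $Q$. Put $a^{(q)}(d)=a(qd)$ if $qd\le N$, and $a^{(q)}(d)=0$ otherwise. Define $b^{(q)}$ in the same way. In a factorization of $qn$ into two factors, exactly one factor is divisible by $q$. Thus
\begin{equation}\label{split}
(a*b)(qn)=(a^{(q)}*b)(n)+(b^{(q)}*a)(n).
\end{equation}
By symmetry, it suffices to compute $(a^{(q)}*b)(n)$ for all $Q$, $q\in\mathcal P_Q$ and $n\in\mathcal N(Q,N)$.

\paragraph{Step 3. Two rounds of graded sums.}
Compute the coefficients $b_j(n)$ of \eqref{graded} directly for all squarefree $n\le N/Q_0$. This takes $O(N\log N/Q_0)=o(N)$ additions.

Let $h_{q,k}$ be the function $h_k$ of \eqref{graded}, formed with $a^{(q)}$ in place of $a$. For each $0\le k\le t$, apply Proposition~\ref{Graded_Sums} with
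\[
x=N/2^k,\qquad\beta_j(n)=b_{j+k}(n),\qquad f_{q,j}=a^{(q)} .
\]
This gives $h_{q,k}$ on $\mathcal N(Q,N/2^k)$. The total cost is $\sum_kO(N/2^k)=O(N)$. Apply the proposition once more, with
\[
x=N,\qquad\beta_j(n)=(-1)^j,\qquad f_{q,j}=h_{q,j}.
\]
By Lemma~\ref{Graded_Inversion}, the outputs are the required values $(a^{(q)}*b)(n)$. This proves the bound on ring operations.

\paragraph{Step 4. Indexing.}
A linear sieve \cite{GriesMisra} finds the least prime factor of every integer up to $N$ with $O(N)$ word operations. Removing one prime factor at a time gives, within the same bound, tables of $\omega(n)$, $P(n)$ and the powerful part of $n$. These tables identify the exceptional indices and the decompositions in \eqref{split} and Lemma~\ref{Squarefree}. They also allow the divisors of any $n$ to be listed in time $O(\tau(n))$.

The remaining preparation does not depend on the prime $q$ within a batch. There are $O(t)$ calls to Proposition~\ref{Graded_Sums}, and each involves at most $\sum_QN/Q\le2N/Q_0$ pairs $(Q,n)$. We list the divisors of these $n$, sort them into classes, and write down the program of Corollary~\ref{Sparse} once for each class. The constructions in Sections~\ref{Section_lines} and~\ref{Section_sparse} are explicit, and they take time polynomial in $(3D)^{\Lambda(t^2)+1}$. By \eqref{batch}, the whole preparation takes
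\[
\frac N{Q_0}\exp\bigl((\log N)^{o(1)}\bigr)=o(N)
\]
word operations. Running the stored lists and programs takes a bounded number of word operations for each instruction, input and output, which is $O(N)$ in all. Finally, the convergent sum in Lemma~\ref{Squarefree} bounds word operations as well as ring operations.
\qed
\end{proof}

\subsection{Inversion, Logarithm and Exponential}

Newton's method, as used for power series in \cite{Kung}, is especially effective here because one step squares the length of the correct initial segment.

\begin{corollary}[Inversion and Related Operations]\label{Inverse}
\begin{enumerate}
\item Let $a\in\mathcal L_N(R)$ with $a(1)$ a unit. Given $a(1)^{-1}$, the Dirichlet inverse $a^{*-1}$ can be computed with $O(N)$ operations.
\item Suppose that $R$ contains $\mathbb Q$ and that rational constants are available. Then $\log a$, for $a(1)=1$, and $\exp f$, for $f(1)=0$, can be computed in $\mathcal L_N(R)$ with $O(N)$ operations.
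\end{enumerate}
In each case, $O(N)$ word operations suffice for indexing.
\end{corollary}

\begin{proof}
Put $M=\lfloor\sqrt N\rfloor$. If a sequence $u$ vanishes at $1,\ldots,M$, then $u*u=0$ in $\mathcal L_N(R)$, since $(M+1)^2>N$.

Compute the first $M$ coefficients of $a^{*-1}$ by the usual recurrence, with $O(M\log2M)$ operations. Extend them by zeros to a sequence $b$. Then $u=\bm e_1-a*b$ vanishes at $1,\ldots,M$, and
\[
a*(b+b*u)=(\bm e_1-u)*(\bm e_1+u)=\bm e_1 .
\]
Two convolutions therefore complete the inverse.

For the second assertion, the logarithm and exponential are defined by their power series, which terminate in $\mathcal L_N(R)$. Let $\Omega(n)$ count prime factors with multiplicity. The map $(\partial a)(n)=\Omega(n)a(n)$ is a derivation, so
\[
\partial\log a=(\partial a)*a^{*-1}.
\]
Dividing the $n$th coefficient by $\Omega(n)$ gives $(\log a)(n)$ for $n>1$, and $(\log a)(1)=0$.

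To compute $g=\exp f$, find its first $M$ coefficients from $g(1)=1$ and the recurrence $\partial g=(\partial f)*g$. Extend them by zeros to $g_0$. The sequence $u=f-\log g_0$ vanishes at $1,\ldots,M$, and hence $g=g_0*\exp u=g_0*(\bm e_1+u)$.
\qed
\end{proof}

\section{Practical Considerations}
\label{Section_practical}

\subsection{Consequences for the Cipher}

In \cite{Sowa}, a salted plaintext $\epsilon\in\mathcal L_N(\mathbb F_p)$ is encrypted as $\zeta=\kappa*\epsilon$ and recovered as $\kappa^{*-1}*\zeta$. A key update is one further convolution. For a fixed prime $p$, each field operation has a Boolean circuit of bounded size. Theorem~\ref{Main} and Corollary~\ref{Inverse} therefore give Boolean circuits of size $O_p(N)$, and algorithms using $O_p(N)$ word operations, for encryption, decryption, key inversion and key update.

These bounds hold for a single message and a new key, with no advance computation. The batches in the proof are formed entirely within that message. In order of growth, the cost is the same as that of the one-time pad.

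\subsection{Limitations}

The algorithm does not replace those of \cite{Sowa} in an implementation. The comparison following \eqref{batch} takes effect only for astronomically large $N$, and the implied constants are also enormous. Moreover, the algorithm uses $O(N)$ auxiliary storage, while the direct algorithms need only their input and output vectors. The theorem settles the order of the arithmetic complexity. We do not know whether a linear bound can be achieved with useful constants.

Our results concern only the cost of evaluating the cipher. They neither use nor support the security claims made in \cite{Sowa}.

\end{document}
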